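# Neural Rigidity: Identifiable Latent Dynamics via the Architecture of Generic Sigmoid, Tanh and SiLU Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent neural ODE generates data as $x_t=g(z_t)+\epsilon_t$, where $\dot z=f(z;c)$ and $c$ is an unobserved environment variable. Identifiability theory for such models usually relies on conditional independence and on many environments. We show that the architecture of $f$ can replace both.

Let $z$ have dimension $m\ge2$ and $c$ dimension $d$. Let $f$ be a sigmoid, tanh or SiLU multilayer perceptron of any depth, with at least $2m+d$ units in its first hidden layer and at least $m+1$ in the others. For almost all weights and **any two distinct environments**, every analytic change of coordinates that turns both vector fields into finite networks with the same activation is affine. The competing networks may have any size and any weights.

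Consequently, $z_t$ and its dynamics are identifiable up to an affine map, under any continuous injective decoder, from unlabeled groups of $d+2$ trajectories. This assumes a known noise law with almost everywhere nonzero characteristic function, initial states that fill an open set, and observation at arbitrary times in an interval. If the learned environment variable has a density and the learned network is no deeper than the true one, then $c$ is an affine function of it. The identified dynamics then extend beyond the training environments. We also prove Hölder stability for bounded model classes, and give counterexamples for a single environment and for networks with product gates.

## 1 Introduction

Latent dynamics models explain a high-dimensional time series through three objects: a *state* $z_t\in\mathbb R^m$, a *dynamics function* $\mathcal F$, and an *environment variable* $c\in\mathbb R^d$ that modulates $\mathcal F$. Ye et al. (2026) asked when all three can be recovered together from a few trajectories per environment, without environment labels. In their model, Meta-iLaD, $\mathcal F$ is the flow of a deterministic neural ODE. We study their question for this class of dynamics.

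**Identifiability of latent dynamics states:** The standard argument differentiates a factorized transition density across $2m+1$ environments (Yao et al., 2022; Ye et al., 2026, Theorem 2). Deterministic dynamics need not have such a density. Given $z_{t-1}$, the next state lies in the smooth image $\{\mathcal F(z_{t-1};c):c\in\mathbb R^d\}$, which is a null set whenever $d<m$. The argument is therefore unavailable when fewer parameters vary than there are state coordinates.

There is also reason to doubt that any argument could work. Every diffeomorphism $h$ transforms an ODE into another ODE, and the decoder can absorb $h^{-1}$. A neural network can approximate the transformed vector field. Identifiability depends on whether a finite network can represent it, with one $h$ serving all environments.

**Identifiability of latent dynamics environments & functions:** Ye et al. identify $c$ by assuming that its law given the context is a factorized Gaussian, with sufficient variation across $2d+1$ contexts. Their guarantee for $\mathcal F$ needs both this assumption and the transition densities above. Their evidence for generalization to out-of-distribution (OOD) environments is empirical.

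**Contribution:** We prove that generic neural vector fields carry their own coordinate system. Throughout, the true field is a sigmoid, tanh or SiLU perceptron satisfying Assumption 1 below.

- **Theoretically**, any two distinct environments determine the affine structure of the state space, against all finite networks with the same activation (Theorem 1). This identifies $z_t$ and $\mathcal F$ from unlabeled few-shot data observed in continuous time (Theorem 2). If the learned environment variable has a density and the learned network is no deeper than the true one, $c$ is identified affinely too (Theorem 3). These theorems assume no Gaussianity, sparsity or independence of coordinates.
- **Methodologically**, we replace derivatives of densities by the geometry of complex poles. A deformation induced by a change of coordinates cannot separate $m+1$ poles that meet at a point. Together with the Ax–Schanuel theorem, this forces the true state to be a network function of the learned state. Comparing levels of nested exponentials then makes that function affine.
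- **Quantitatively**, the conclusion is Hölder stable under fitting error and discrete frames, for bounded networks and bi-Lipschitz coordinate changes (Theorem 4). Proposition 1 shows that the number of environments and the depth condition are sharp.

## 2 Related Works

### 2.1 Identifiable Latent Dynamics Models

**Identifiability from randomness.** Nonlinear ICA with auxiliary variables (Khemakhem et al., 2020) underlies the results of Yao et al. (2022), Hızlı et al. (2025) and Ye et al. (2026). Tolle et al. (2026) obtain affine identifiability from nondegenerate Gaussian transitions. Y. Wang et al. (2026) identify a latent SDE from two labeled regimes with different diagonal diffusions.

**Identifiability from deterministic structure.** Ahuja et al. (2022) show that a class of mechanisms identifies the state up to its *equivariances and imitators*, the maps that carry the true mechanisms to others in the class. W. Wang et al. (2026) prove affine identifiability for scalar second-order laws with restricted dependence on velocity. Trenta et al. (2026) use sparsity to reduce a component-wise polynomial ambiguity for polynomial ODEs. Baumgartner et al. (2026) use sparsity to disentangle system parameters.

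**Position of this work.** Theorem 1 determines the continuous-time analogue of the imitators of Ahuja et al. for a class of universal approximators. It concerns dense, first-order, deterministic dynamics in every dimension $m\ge2$.

### 2.2 Identifiable Neural Networks

**Function determines form.** Under nondegeneracy conditions, the input–output map of a network determines its weights up to symmetries (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). Albertini & Sontag (1993) prove this for recurrent networks with known inputs and linear outputs. Kivva et al. (2022) obtain affine identifiability by combining a piecewise affine decoder with a mixture prior.

**Position of this work.** We borrow the use of complex poles from Fefferman and from Vlačić & Bölcskei. Our decoder is unknown and nonparametric, however, so neither the inputs nor the outputs of the network are observed. We know of no earlier rigidity theorem for neural vector fields under arbitrary changes of coordinates.

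## 3 Identifiable Latent Dynamics via Neural Rigidity

### 3.1 Construction of Identifiable Latent Dynamics

**Networks:** Fix $\sigma$ to be the sigmoid, tanh or SiLU function. A *network* in variables $w$ is a finite list of units with preactivations $a_1,\dots,a_r$. Each $a_j$ is a real linear combination of $1$, the coordinates of $w$, and $\sigma(a_1),\dots,\sigma(a_{j-1})$. Each output is a linear combination of $1$, $w$ and all the $\sigma(a_j)$. Skip connections are thus allowed.

The *depth* of a unit is the number of units on the longest path ending at it. The depth of a network is the largest depth of its units. Networks are analytic and globally Lipschitz, so their flows exist for all time.

**Generative models:** A *model* $(f,g,p_0,\pi)$ consists of a network $f(z;c)$, a continuous injective decoder $g:\mathbb R^m\to\mathbb R^n$, a density $p_0$ on $\mathbb R^m$, and a law $\pi$ on $\mathbb R^d$. Write $\mathcal F_t(\cdot\,;c)$ for the flow of $f(\cdot\,;c)$. A group of trajectories is generated by independent draws $c\sim\pi$ and $z_0^0,\dots,z_0^k\sim p_0$:

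$$x_t^i=g\big(\mathcal F_t(z_0^i;c)\big)+\epsilon_t^i,\qquad 0\le t\le\tau .$$

Here $\tau>0$ may be arbitrarily small. Trajectory $0$ is the *query*, and the other $k$ form the *context*. The noise is i.i.d. across frames and independent of the latent variables. Its law is the same in all models, and its characteristic function is nonzero almost everywhere.

**Definition 1:** *Two models are observationally equivalent if, for every finite set of times in $[0,\tau]$, they give the same joint law to the $k+1$ trajectories at those times.*

We mark the learned model with hats and write $J_h$ for the Jacobian of $h$. The following assumptions concern the true model only.

**Assumption 1 (generic perceptron):** *We have $m\ge2$ and, for some $L\ge1$,*

$$a^1=W^1z+Vc+b^1,\qquad a^\ell=W^\ell\sigma(a^{\ell-1})+b^\ell\ \ (2\le\ell\le L),\qquad f=U\sigma(a^L)+b .$$

*The widths satisfy $n_1\ge2m+d$ and $n_\ell\ge m+1$. The weights and biases are algebraically independent over $\mathbb Q$.*

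Algebraic independence holds for Lebesgue-almost all parameters.

**Assumption 2 (coverage):** *There is an open set $\Omega$ such that $p_0$ is positive almost everywhere on $\Omega$ and zero outside it. The law $\pi$ is not a point mass.*

**Assumption 3 (enough shots):** *Either $k\ge d+1$, or $k\ge1$ and $\pi$ is concentrated on a countable set.*

### 3.2 Identifiability Theory

#### 3.2.1 Rigidity of the Dynamics Function

**Theorem 1:** *Let $f$ satisfy Assumption 1, and let $c_1\ne c_2$ be any two points of $\mathbb R^d$. Let $\hat f_1,\hat f_2:\mathbb R^m\to\mathbb R^m$ be any networks. Suppose that an analytic diffeomorphism $h$ between connected open subsets of $\mathbb R^m$ satisfies*

$$J_h(z)\,f(z;c_e)=\hat f_e(h(z)),\qquad e=1,2. \tag{1}$$

*Then $h$ is affine.*

The two competing networks need not share weights or an architecture. The theorem therefore also covers learners that modulate the dynamics through a hypernetwork.

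#### 3.2.2 Identifiability of Latent State $z_t$

**Theorem 2:** *Under Assumptions 1–3, every observationally equivalent model has $\hat m=m$. There is an invertible affine map $T$ that carries $p_0$ to $\hat p_0$ and satisfies $g=\hat g\circ T$ on $\Omega$. Moreover, there is a coupling of $c\sim\pi$ and $\hat c\sim\hat\pi$ under which, almost surely,*

$$\hat{\mathcal F}_t(Tz;\hat c)=T\mathcal F_t(z;c)\qquad\text{for all } z\in\mathbb R^m,\ t\in\mathbb R .$$

The coupling pairs $\hat c$ with the true environment that explains the noise-free context generated from $\hat c$. The decoders are not assumed differentiable. The analyticity needed for Theorem 1 is derived from the dynamics.

#### 3.2.3 Identifiability of Environment Variable $c$

**Theorem 3:** *In Theorem 2, suppose also that $\hat\pi$ has a density on $\mathbb R^{\hat d}$. Then there is a network $\psi$ such that $c=\psi(\hat c)$ almost surely and*

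$$\hat f(Tz;\hat c)=J_T\,f(z;\psi(\hat c))\qquad\text{for all }z\in\mathbb R^m,\ \hat c\in\mathbb R^{\hat d}. \tag{2}$$

*If $\hat f$ has depth at most $L$, whatever its width, then $\psi$ is affine.*

**Corollary 1 (dimension and OOD environments):** *In Theorem 3, let $\hat f$ have depth at most $L$, and suppose that no affine hyperplane carries $\pi$.*

1. *We have $\hat d\ge d$, and the directions of $\hat c$ that do not affect $\hat f$ form a subspace of codimension exactly $d$.*
2. *Fix any $c^\ast\in\mathbb R^d$. For almost every choice of $d+1$ initial states in $\Omega$, some $\hat c$ reproduces initial segments of the corresponding noise-free trajectories of environment $c^\ast$. Every such $\hat c$ satisfies $\hat{\mathcal F}_t(Tz;\hat c)=T\mathcal F_t(z;c^\ast)$ for all $z$ and $t$.*

The decoded forecasts are exact whenever the state is in $\Omega$. They are exact everywhere if both decoders are analytic.

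**Corollary 2 (individual coordinates):** *In Theorem 2, suppose that $z_0$ and $\hat z_0$ each have independent coordinates, and that at most one coordinate of $z_0$ is Gaussian. Then $J_T$ is a scaled permutation matrix. Under the hypotheses of Corollary 1 with $\hat d=d$, the same statement holds for $c$, $\hat c$ and $J_\psi$.*

All proofs are in Appendix A.

## 4 Practical Implications

**Amortized meta-learners:** After the noise is removed, the proofs use only the law of the query given the context. They therefore also apply when $\hat c$ is drawn from an arbitrary function or kernel of the noise-free context, provided that this conditional law is matched. In that case $\hat\pi$ denotes the marginal law of $\hat c$.

**Approximate fits and discrete frames:** Fix $c_1\neq c_2$ and write $f_e=f(\cdot\,;c_e)$, with flow $\mathcal F^e_t$. Call $z$ *regular* if $f_1,f_2$ and their iterated Lie brackets span $\mathbb R^m$ at $z$. By Lemma 3, all points outside a proper analytic subset are regular.

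**Theorem 4:** *Let Assumption 1 hold. Fix a bounded open set $O$, a compact connected set $Q\subset O$ of regular points, and $M\ge1$. There are $C,\alpha>0$ with the following property for all $\eta,\Delta\in(0,1]$.*

*Let $\hat f_1,\hat f_2$ have at most $M$ units and parameters bounded by $M$. Let $h:O\to\mathbb R^m$ be $M$-bi-Lipschitz with $|h|\le M$. Suppose that*

$$\big|h(\mathcal F^e_t z)-\hat{\mathcal F}^e_t h(z)\big|\le\eta,\qquad e=1,2,$$

*whenever $t\in\Delta\mathbb Z\cap[0,\tau]$ and the trajectory stays in $O$ until time $t$. Then some affine map $T$ satisfies*

$$\max_{e}\ \sup_Q\Big(|h-T|+|\hat f_e\circ T-J_Tf_e|\Big)\le C(\eta+\Delta)^\alpha .$$

## 5 Ablation of the Assumptions

Any affine change of $z$ or $c$ can be absorbed into the weights, so the affine ambiguity is unavoidable. Three other features of the results are also necessary.

**Proposition 1:** *Let Assumption 1 hold.*

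1. ***One environment.** Let $\pi$ be a point mass. If $\Omega$ is a small ball around a non-equilibrium point and $\tau$ is small, then some equivalent model has a non-affine state map $\hat g^{-1}\circ g$.*
2. ***Product gates.** If the learned network may multiply two signals, then such a model exists for every $\pi$.*
3. ***One more layer.** If $\pi$ has a density, then some equivalent model of depth $L+1$ has a non-affine $\psi$.*

## 6 Conclusion and Discussions

For generic neural ODEs with the stated widths and activations, two distinct environments identify the latent state and its dynamics up to an affine map. The information comes from the architecture of the vector field.

**Limitations:** The exact results require the true field to be a finite generic perceptron, the decoder to be injective, and observations to be available at arbitrary times. For a fixed frame rate we prove only Theorem 4. Its constants are not explicit, and universal approximation prevents them from being uniform in network size. We do not treat $m=1$, other activations, or structured fields such as the second-order systems in the experiments of Ye et al.

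## References

- Ahuja, K., Hartford, J., Bengio, Y. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.
- Albertini, F., Sontag, E. For neural networks, function determines form. *Neural Networks* 6, 1993.
- Ax, J. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Baumgartner, M., Lei, A., Watson, J., Posner, I. Disentangling dynamical systems: causal representation learning meets local sparse attention. arXiv:2603.14483, 2026.
- Bierstone, E., Milman, P. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- Comon, P. Independent component analysis, a new concept? *Signal Processing* 36, 1994.
- Eriksson, J., Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11, 2004.
- Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
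- Hızlı, Ç., Yıldız, Ç., Bethge, M., John, S. T., Marttinen, P. Identifying latent state transitions in non-linear dynamical systems. *ICLR*, 2025.
- Khemakhem, I., Kingma, D., Monti, R., Hyvärinen, A. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- Kivva, B., Rajendran, G., Ravikumar, P., Aragam, B. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- Krener, A. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.
- Nagano, T. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.
- Sontag, E. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- Sussmann, H. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
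- Tolle, H., Balsells-Rodas, C., Wang, Y., Mediano, P., Nejatbakhsh, A. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.
- Trenta, A., Massidda, R., Bacciu, D., Magliacane, S. Identifying ODEs from unstructured data with causal representation learning. arXiv:2609.37083, 2026.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Vlačić, V., Bölcskei, H. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- Wang, W., Wang, Y., Jiang, Z., Xie, S., Gong, M. On parameters of nonlinear scalar dynamics from video: invariants, calibration, and identifiability. arXiv:2609.38877, 2026.
- Wang, Y., Wang, W., Li, H., Gong, M., Zhang, K. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.
- Wilkie, A. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
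- Yao, W., Chen, G., Zhang, K. Temporally disentangled representation learning. *NeurIPS*, 2022.
- Ye, Y., Piya, S., Jiang, X., Wang, L. Meta-iLaD: identifiable latent dynamics via meta-learning of dynamics environments. *ICML*, 2026. arXiv:2610.27180.

## A Proof of Identifiability Theory

### A.1 Preliminaries

We use five published facts. Below, $\operatorname{td}$ denotes transcendence degree, over $\mathbb C$ unless indicated.

**F1 (Ax, 1971, Theorem 3).** Let $w$ be local coordinates on $\mathbb C^m$. If holomorphic germs $\phi_1,\dots,\phi_r$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}\mathbb C(w,\phi,e^\phi)\ge m+r$. Ax states the bound $r+\operatorname{rank}J_\phi$ for $\mathbb C(\phi,e^\phi)$. Adjoining coordinates functionally independent of $\phi$ gives this form.

**F2 (Nagano, 1966).** A Lie algebra of analytic vector fields has an integral manifold through every point. Its tangent space at each of its points is the span of the algebra there. In particular, the dimension of this span is constant along trajectories. The holomorphic case follows by taking real parts.

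**F3 (Krener, 1974).** For a word $(e_1,\dots,e_m)\in\{1,2\}^m$, put $\Psi_t=\mathcal F^{e_m}_{t_m}\circ\dots\circ\mathcal F^{e_1}_{t_1}$. If $z$ is regular and $\delta>0$, then for some word the map $t\mapsto\Psi_t(z)$ is nonsingular at some $t\in(0,\delta)^m$.

**F4 (Wilkie, 1996; van den Dries, 1998, Chapter 4).** Sets definable from polynomials and $\exp$ have a dimension. It does not increase under projection, and it is at most the dimension of a projection plus the largest dimension of a fiber. Sets of less than full dimension are null.

**F5 (Łojasiewicz; Bierstone & Milman, 1988, Theorem 6.4).** Let $\mathcal A,\mathcal E\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $\mathcal E=0$ implies $\mathcal A=0$, then $\mathcal A\le C\mathcal E^\alpha$ for some $C,\alpha>0$.

**Conventions.** Put $s(t)=e^t/(1+e^t)$. The identity $\tanh t=2s(2t)-1$ converts tanh networks to sigmoid networks by an invertible $\mathbb Q$-linear change of parameters. We may therefore assume

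$$\sigma(t)=t^\kappa s(t),\qquad\kappa\in\{0,1\}.$$

By Assumption 1, every square submatrix of $W^\ell$, $V$ and $U$ is invertible.

Fix $c_1\neq c_2$ and put $\lambda_j=\exp\big((V(c_2-c_1))_j\big)$. At most $d-1$ of these numbers equal $1$. Fix a set $\mathcal P$ of $2m+1$ first-layer units with $\lambda_j\ne1$.

**The field of the true network.** Let $\mathcal U$ contain each first-layer unit once, with its preactivation in environment 1. Let it contain each deeper unit twice, once per environment. Introduce an indeterminate $y_j$ for each $j\in\mathcal U$, standing for $e^{a_j}$. Define the output of unit $j$, and the output of a first-layer unit in environment 2, by

$$a_j^\kappa\frac{y_j}{1+y_j}\qquad\text{and}\qquad(a_j+\log\lambda_j)^\kappa\frac{\lambda_jy_j}{1+\lambda_jy_j}. \tag{3}$$

Let $K=\mathbb C(z,y)$, and let $K_\ell$ be generated by $z$ and the variables of layers at most $\ell$. The network equations define $a_j\in K_{\ell-1}$ for $j$ in layer $\ell$, and $f_1,f_2\in K^m$.

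For a $\mathbb C$-derivation $D$ from $K$ to an extension field, put

$$\omega_j(D)=Dy_j/y_j-Da_j .$$

Proceeding layer by layer, the values $Dz$ and $\omega(D)$ can be prescribed freely and determine $D$. Define $\partial_i$ by $\partial_iz=e_i$, the $i$th unit vector, and $\omega(\partial_i)=0$. For $\beta\in\mathbb C^{\mathcal U}$, define $\delta_\beta$ by $\delta_\beta z=0$ and $\omega(\delta_\beta)=\beta$. For derivations of any field containing $K$, direct calculation gives

$$\omega([D,D'])=D\,\omega(D')-D'\,\omega(D). \tag{4}$$

Hence the $\partial_i$ and the $\delta_\beta$ all commute.

A *realization* at $z^\ast\in\mathbb C^m$ substitutes, layer by layer, germs $y_j=\gamma_je^{a_j}$ with constants $\gamma_j\ne0$. We require the denominators in (3) to be nonzero at $z^\ast$ in layers below $L$. Subject to this, the nonzero values $y_j(z^\ast)$ can be chosen freely. The true network is the realization with all $\gamma_j=1$ at a real point.

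**Lemma 1** *The $a_j$, $j\in\mathcal U$, are $\mathbb Q$-linearly independent modulo constants. Every realization embeds $K$ in the field of meromorphic germs and turns $\partial_i$ into $\partial/\partial z_i$.*

**Proof:** Suppose that $\sum q_ja_j$ is constant, with $q$ rational. We induct on the highest layer $\ell$ involved. If $\ell=1$, then $q^\top W^1=0$, so $q=0$.

If $\ell\ge2$, pick a unit $i$ in layer $\ell-1$, with $i\in\mathcal P$ when $\ell=2$. By induction and (3), its output in environment $e$ has a pole, as a rational function over $K_{\ell-2}$. No other output of that layer has this pole. The coefficient $\sum_jq_{j,e}W^\ell_{ji}$ of this output must therefore vanish. Algebraic independence of the weights gives $q_{j,e}=0$ throughout layer $\ell$.

Now suppose that a realization embeds $K_{\ell-1}$. The germs $a_j$ of layers at most $\ell$ are then independent modulo constants. They are rational in $z$ and the corresponding $y_j$, so F1 shows that these generators are algebraically independent. Thus $K_\ell$ embeds. The last assertion follows from $\partial_iy_j=y_j\partial_ia_j$. $\square$

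**Lemma 2** *Let $D_1,\dots,D_r$, with $r\le m+1$, be constant linear combinations of the $\partial_i$ and $\delta_\beta$. Let $M^\ell=(D_iy_j/y_j)_{j,i}$, where $j$ runs over layer $\ell$ of environment 1. If $M^1$ has rank $r$, then every $r\times r$ minor of $M^\ell$ is nonzero for $\ell\ge2$.*

**Proof:** The quantities $s_j=y_j/(1+y_j)$ of layer $\ell-1$ are algebraically independent over $K_{\ell-2}$. This field contains their preactivations $a_j$, the derivatives $D_ia_j$, and the entries of $M^{\ell-1}$. We have

$$D_i(a_j^\kappa s_j)=\kappa s_jD_ia_j+a_j^\kappa s_j(1-s_j)M^{\ell-1}_{ji}.$$

So $M^\ell$ is quadratic in the $s_j$, with leading part $-W^\ell\operatorname{diag}(a_j^\kappa s_j^2)M^{\ell-1}$. By Cauchy–Binet, the part of degree $2r$ of its minor on rows $I$ is

$$(-1)^r\sum_{|S|=r}\det W^\ell_{I,S}\,\det M^{\ell-1}_S\prod_{j\in S}a_j^\kappa s_j^2 .$$

Distinct sets $S$ give distinct monomials, and every $\det W^\ell_{I,S}$ is nonzero. The minor is therefore nonzero whenever $M^{\ell-1}$ has rank $r$. $\square$

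### A.2 Concurrent Poles

Let $\mathfrak g\subset K^m$ be the complex Lie algebra generated by $f_1,f_2$, with bracket $[v,w]=J_wv-J_vw$.

**Lemma 3**

1. *The algebra $\mathfrak g$ spans $K^m$ over $K$.*
2. *Let $\beta\in\mathbb C^{\mathcal U}$. Suppose that some $Y\in K^m$ and $B\in K^{m\times m}$ satisfy*
$$J_vY+\delta_\beta v=Bv\qquad\text{for all }v\in\mathfrak g. \tag{5}$$
*Then $\beta_{\mathcal P}$ lies in the column space of $W^1_{\mathcal P}$.*

**Proof:** *Step 1: a realization in which $m+1$ poles meet.* Choose a set $S$ of $m+1$ last-layer units of environment 1, with $S\subset\mathcal P$ if $L=1$. Let $u_j$ be the corresponding columns of $U$. The gradients $\nabla a_j$, $j\in S$, are pairwise independent, and $\nabla a_j\cdot u_j\neq0$. For $L=1$ this follows from Assumption 1. For $L\ge2$ it follows from Lemma 2 with $r=2$ and $r=1$.

When proving part 2, suppose that its conclusion fails. Then $(W^1_{\mathcal P},\beta_{\mathcal P})$ has rank $m+1$. Directly if $L=1$, and by Lemma 2 otherwise, we can choose $S$ so that

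$$\Gamma:=\det\big(\nabla a_j,\ \delta_\beta a_j+\beta_j\big)_{j\in S}\ne0 .$$

All these quantities lie in $K_{L-1}$. Choose $z^\ast$ and nonzero values of the variables in layers below $L$ at which these nonvanishing conditions hold. Require also that the denominators of those layers, and all last-layer preactivations in both environments, be nonzero.

Set $y_j(z^\ast)=-1$ for $j\in S$. Let the other last-layer values vary, avoiding zero and the zeros of their denominators. The field $f_2$ is holomorphic at $z^\ast$; when $L=1$ this uses $S\subset\mathcal P$. At least $m$ of the free values enter $f_2$. Hence $v^\ast=f_2(z^\ast)$ ranges over a set with nonempty interior.

For $j\in S$, let $l_j$ be the differential of $a_j$ at $z^\ast$, and let $\alpha_j=a_j(z^\ast)^\kappa\ne0$. Neither depends on the free values. Consider the rational functions

$$\rho_i(v)=\sum_{j\in S}\frac{\alpha_j\,l_i(u_j)}{l_i(v)\,l_j(v)},\qquad i\in S .$$

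Along $l_i=0$, the function $\rho_i$ has a double pole, while every other $\rho_j$ has at most a simple pole. These functions are therefore distinct. Fix a realization in which all $l_j(v^\ast)$ are nonzero and the numbers $\rho_j(v^\ast)$ are distinct.

*Step 2: the brackets span.* Take coordinates $(t,\zeta)$ on a polydisc centered at $z^\ast$ in which $f_2=\partial_t$. For $j\in S$, the hypersurface $H_j=\{y_j=-1\}$ is a graph $t=t_j(\zeta)$, with $t_j(0)=0$. At $z^\ast$ we have $d(t-t_j)=l_j/l_j(v^\ast)$. By (3),

$$f_1=\sum_{j\in S}\frac{R_j(t,\zeta)}{t-t_j(\zeta)}+\text{holomorphic},\qquad R_j(z^\ast)=\frac{\alpha_ju_j}{l_j(v^\ast)},$$

where the $R_j$ are holomorphic vector fields.

Consider a point $(t,\zeta)$ off the poles, with $\zeta$ small and the $t_j(\zeta)$ distinct. A covector annihilating $\mathfrak g$ there annihilates every $\partial_t^rf_1$, computed in the new coordinates. It therefore annihilates the meromorphic function $f_1(\cdot,\zeta)$, and so all of its residues $R_j(t_j(\zeta),\zeta)$. These residues span $\mathbb C^m$ because the $u_j$ do. Thus $\mathfrak g$ spans $\mathbb C^m$ at such a point.

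On the axis $\zeta=0$,

$$t\cdot d(t_j-t_i)(f_1)\longrightarrow\rho_i(v^\ast)-\rho_j(v^\ast)\ne0\qquad(t\to0,\ i\ne j).$$

Fix $z'=(t_0,0)$ with $t_0\ne0$ small. The $f_1$-trajectory of $z'$ immediately reaches points where the $t_j$ are distinct. By F2, $\mathfrak g$ spans $\mathbb C^m$ at $z'$. Some determinant of elements of $\mathfrak g$ is therefore nonzero in $K$, which proves part 1.

*Step 3: a holomorphic solution at $z^\ast$.* For $v\in\mathfrak g$, define a vector field in the variables $(z,w)\in\mathbb C^{2m}$ by

$$v^\sharp=(v,\ J_vw+\delta_\beta v).$$

Since $\delta_\beta$ commutes with the $\partial_i$, the map $v\mapsto v^\sharp$ preserves brackets. Choose $z''$ near $z'$ where $Y$ and $B$ are holomorphic. By (5), the fields $v^\sharp$ span exactly the graph of $B(z'')$ at the point $(z'',Y(z''))$. By F2, their integral manifold through this point is locally the graph of a holomorphic map $Z$. Tangency gives

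$$J_Zv=J_vZ+\delta_\beta v\qquad(v\in\mathfrak g). \tag{6}$$

Take $m$ elements of $\mathfrak g$ that form a frame on a ball around $z'$. We may assume that $z''$ lies in this ball. For these elements, (6) expresses each $\partial_iZ$ as an affine function of $Z$ with holomorphic coefficients. Solving along segments from $z''$ extends $Z$ to the ball, and (6) persists by the identity theorem.

For $v=f_2$, equation (6) is the linear ODE $\partial_tZ=J_{f_2}Z+\delta_\beta f_2$. Its coefficients are holomorphic on the whole polydisc. Solving from $t=t_0$ extends $Z$ to the product of the $t$-disc with a neighborhood of $\zeta=0$. This product contains $z^\ast$. Equation (6) for $f_1$ persists on the complement of the $H_j$ in it, which is connected.

*Step 4: the contradiction.* For $v=f_1$, the left side of (6) has at most a simple pole along $H_j$. On the right side, the only term that can have a double pole along $H_j$ is

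$$u_j\,\frac{a_j^\kappa y_j}{(1+y_j)^2}\,\big(\nabla a_j\cdot Z+\delta_\beta a_j+\beta_j\big).$$

The last factor must vanish on $H_j$, and in particular at $z^\ast$. This holds for every $j\in S$. Hence $(Z(z^\ast),1)$ is in the kernel of the matrix defining $\Gamma(z^\ast)$, contrary to Step 1. $\square$

### A.3 Levels of a Network

Consider any network in coordinates $w$, regarded as a collection of germs at a real point. Let $A$ be the additive group generated by $\mathbb R$ and its preactivations. Define

$$F_{-1}=\mathbb C,\qquad F_0=\mathbb C(w),\qquad F_{i+1}=F_i(e^a:a\in A\cap F_i).$$

These fields are closed under differentiation, and their union contains all preactivations. The *level* of a function is the least $i$ for which it lies in $F_i$. Call a set of preactivations *reduced* if its elements are nonconstant and distinct up to sign.

Every output of a network is a linear combination of $1$, $w$ and the activations of a reduced set of its units. To see this, go through the units in order. Discard each one whose preactivation is constant or equals an earlier one up to sign. This preserves the span, because

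$$\sigma(-a)=1-\sigma(a)\quad(\kappa=0),\qquad \sigma(-a)=\sigma(a)-a\quad(\kappa=1). \tag{7}$$

**Lemma 4** *Let $\mathcal R$ be a reduced set of preactivations, all of level at least $i\ge0$. Then $1$ and the functions $\sigma(a)$, $a\in\mathcal R$, are linearly independent over $F_i$.*

**Proof:** By considering the highest level that occurs in a relation, we may assume that all levels equal $i$. Since $a^\kappa\in F_i\setminus\{0\}$, we may also replace $\sigma$ by $s$.

The group $A/\mathbb R$ is free of finite rank, and its subgroups $(A\cap F_j)/\mathbb R$ are saturated. Choose a basis of $A/\mathbb R$ containing a basis of each. By F1, $w$ and the exponentials of the basis elements are algebraically independent. Let $\phi$ list the basis elements of level $i$. Then the entries of $e^\phi$ are algebraically independent over $F_i$.

Write each $a\in\mathcal R$ as $\nu_a\cdot\phi+a'$, with $\nu_a\ne0$ integral and $a'\in A\cap F_{i-1}$. Choose an integer vector $\mu$ such that $\nu\mapsto\nu\cdot\mu$ is injective on $\{0\}\cup\{\pm\nu_a\}$. Substitute $e^{\phi_j}=X^{\mu_j}$ in the relation, where $X$ is an indeterminate. Using $s(-a)=1-s(a)$, arrange that $q_a=\nu_a\cdot\mu>0$. Then evaluate the coefficients at a generic real point.

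A nontrivial relation now gives one among $1$ and the functions

$$\frac{\gamma_aX^{q_a}}{1+\gamma_aX^{q_a}},$$

where $\gamma_a>0$ and the pairs $(q_a,\gamma_a)$ are distinct. Choose a term with nonzero coefficient and largest $q_a$. It has a pole at $\gamma_a^{-1/q_a}e^{\pi\sqrt{-1}/q_a}$. Terms with smaller exponent have no pole with this argument. Other terms with the same exponent have no pole with this modulus. The pole cannot cancel, a contradiction. $\square$

### A.4 Proof of Theorem 1

Work with germs at a real point of the domain of $h$, and embed $K$ by the true realization. Put $\hat z=h(z)$. Let $\hat K$ be generated over $\mathbb C$ by $\hat z$ and the exponentials of all preactivations of $\hat f_1,\hat f_2$. It contains those preactivations and is closed under $\partial/\partial\hat z_i$. Let $E=K\hat K$. By (1), the derivations $X_e=f_e\cdot\partial$ preserve both $K$ and $\hat K$.

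*Step 1: derivations over $\hat K$.* Let $\mathcal D$ be the $E$-space of derivations of $E$ that vanish on $\hat K$. It is preserved by $\xi\mapsto[X_e,\xi]$. Since $\omega(X_e)=0$, equation (4) shows that the subspace $\omega(\mathcal D)\subset E^{\mathcal U}$ is preserved by $X_1$ and $X_2$.

Apply $X_e$ to a vector of the reduced row echelon basis of this subspace. The result lies in the subspace and vanishes at every pivot, so it is zero. The entries of the basis vectors are thus annihilated by $\mathfrak g$. By Lemma 3(1), they are constant.

Let $\beta=\omega(\xi)$ be one of these constant vectors. Taking brackets in (1) gives $J_hv\in\hat K^m$ for all $v\in\mathfrak g$. By Lemma 3(1), the entries of $J_h$ therefore lie in $E$. Applying $\xi$ gives

$$J_v\,(\xi z)+\delta_\beta v=\xi v=-J_h^{-1}(\xi J_h)\,v .$$

Thus (5) has a solution over $E$. It is a linear system with coefficients in $K$, so it has a solution over $K$. By Lemma 3(2), $\beta_{\mathcal P}$ lies in the column space of $W^1_{\mathcal P}$.

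These constant vectors span $\omega(\mathcal D)$. Hence every $\xi\in\mathcal D$ satisfies

$$\xi z=Y,\qquad(\xi y_j/y_j)_{j\in\mathcal P}=W^1_{\mathcal P}Y'\qquad\text{for some }Y,Y'\in E^m. \tag{8}$$

*Step 2: $z$ is a network function of $\hat z$.* Let $\phi_1,\dots,\phi_r$ be a maximal family of learned preactivations that is $\mathbb Q$-independent modulo constants. Then $\hat K$ is algebraic over $\mathbb C(\hat z,e^\phi)$, so $\operatorname{td}\hat K\le m+r$. Put

$$\Lambda=\Big\{q\in\mathbb Q^{\mathcal P}:\sum q_ja_j\in\operatorname{span}_{\mathbb Q}(\phi)+\mathbb R\Big\},\qquad \rho=\dim\Lambda,\qquad E'=\hat K(z,y_{\mathcal P}).$$

We can extend $\phi$ by $2m+1-\rho$ of the $a_j$, $j\in\mathcal P$, and keep independence. By F1,

$$\operatorname{td}(E'/\hat K)\ge2m+1-\rho. \tag{9}$$

For $q\in\Lambda$, both $\sum q_ja_j$ and a suitable integer power of $\prod y_j^{q_j}$ lie in $\hat K$. So in (8) we have $q^\top W^1_{\mathcal P}Y=q^\top W^1_{\mathcal P}Y'=0$. Since $\Lambda$ is rational and the weights are algebraically independent, the covectors $q^\top W^1_{\mathcal P}$ span a space of dimension $\min(\rho,m)$.

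In characteristic zero, the restrictions of $\mathcal D$ to $E'$ form an $E$-space of dimension $\operatorname{td}(E'/\hat K)$. Each restriction is determined by $(Y,Y')$. If $\rho\le m$, this dimension is at most $2(m-\rho)$, contradicting (9). Therefore $\rho>m$, and the covectors span $\mathbb R^m$. Each $z_i$ is thus a real linear combination of $1$ and learned preactivations.

*Step 3: this function is affine.* By Step 2, we can append the true units of environment 1 to the learned units and obtain a single network in $\hat z$. Use its fields $F_j$, and let $i\ge0$ be the largest level of a coordinate of $z$. We claim that

$$p\cdot f_1\notin F_i\qquad\text{for every }p\in\mathbb R^m\setminus\{0\}. \tag{10}$$

The subspace $\{w\in\mathbb R^m:w\cdot z\in F_{i-1}\}$ is proper, so it contains at most $m-1$ rows of $W^1$. Hence at least $m$ first-layer preactivations have level exactly $i$, and none has higher level. The true preactivations form a reduced set by Lemma 1.

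If $L=1$, the vector $p^\top U$ has at most $m-1$ zero entries, so Lemma 4 gives (10). If $L\ge2$, all entries of each $W^\ell$ are nonzero. Lemma 4 then shows inductively that every preactivation in layer $\ell\ge2$ has level $i+\ell-1$. Since $p^\top U\ne0$, we again obtain (10).

Choose a reduced set of units whose activations, with $1$ and $\hat z$, span all outputs of the combined network. Let $\Sigma$ be the column of activations of its members of level at least $i$. For constant matrices $G$ and $\hat G$,

$$f_1\equiv G\Sigma,\qquad\hat f_1\equiv\hat G\Sigma\pmod{F_i^m}.$$

By (10), $G$ has rank $m$. The matrix $J_h^{-1}=\partial z/\partial\hat z$ has entries in $F_i$, and $f_1=J_h^{-1}\hat f_1$. Lemma 4 therefore gives $G=J_h^{-1}\hat G$.

So $\hat G$ has rank $m$, and it has a constant right inverse $\hat G^+$. Then $J_h^{-1}=G\hat G^+$ is constant. The germ of $h$ is affine, and by analyticity so is $h$. $\square$

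### A.5 Proof of Theorem 2

**Lemma 5** *Fix any $c\in\mathbb R^d$.*

1. *Suppose that a network $\tilde f$ computes $f(\cdot\,;c)$. Then each $a^1_j(\cdot\,;c)$ equals, up to sign, the preactivation of a unit of $\tilde f$. If $\tilde f$ has depth at most $L$, this unit can be taken to have depth one.*
2. *The only invertible affine map $S$ with $J_Sf(z;c)=f(Sz;c)$ for all $z$ is the identity.*

**Proof:** (1) Join the two networks. By Lemmas 1 and 4, the true preactivations of layer $\ell$ have level $\ell-1$.

Let $\varphi=\sum_jp_j\sigma(a_j^\ell)+\text{const}$, with all $p_j\ne0$. Suppose that $\varphi$ is a combination of $1$, $z$ and activations of units of $\tilde f$ of depth at most $r$. Express it using a reduced set of these units. Since $\varphi\in F_\ell$, Lemma 4 eliminates the units whose preactivations have level at least $\ell$. At level $\ell-1$, equation (7) gives $\sigma(-a)\equiv\pm\sigma(a)$ modulo $F_{\ell-1}$. Lemma 4 then forces every $a_j^\ell$ to equal one of the remaining preactivations up to sign.

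In particular, $a_j^\ell$ is a combination of $1$, $z$ and activations of depth at most $r-1$. Start with a component of $f$ and descend through the layers.

(2) Apply part 1 to $J_S^{-1}f(S\,\cdot\,;c)$. We obtain $a^1=\Pi\,(a^1\circ S)$ for a signed permutation matrix $\Pi$. So $\Pi$ preserves the column space of $W^1$. A nonscalar matrix does not preserve every $m$-dimensional subspace of $\mathbb R^{n_1}$. For nonscalar $\Pi$, this would therefore impose a nontrivial rational polynomial condition on $W^1$. Hence $\Pi=\pm I$.

If $\Pi=I$, then $S$ is the identity. If $\Pi=-I$, then $J_S=-I$, and $a^1$ vanishes at the fixed point of $S$. This puts $b^1$ in the column space of $(W^1,V)$. Assumption 1 excludes that, since $n_1>m+d$. $\square$

The next dimension count follows the method of Sontag (2002).

**Lemma 6** *Let $\mathcal C=\mathbb R^d$ and $k\ge d+1$, or let $\mathcal C$ be countable and $k\ge1$. For each $c\in\mathcal C$ and almost every $(z^1,\dots,z^k)$, no other $c'\in\mathcal C$ satisfies $f(z^i;c')=f(z^i;c)$ for all $i$.*

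**Proof:** By Lemma 3(1) and $m\ge2$, distinct environments give distinct fields. Two such fields agree only on a proper analytic subset. This settles the countable case.

Otherwise, consider the tuples $(c',z^1,\dots,z^k)$ with $c'\ne c$ and agreement at every $z^i$. By F4, they form a set of dimension at most $d+k(m-1)<km$. Its projection to $\mathbb R^{km}$ is null. $\square$

**Proof of Theorem 2:** *Step 1: matching environments.* Divide the characteristic functions of the observations by that of the noise, and use continuity. The noise-free paths then have the same finite-dimensional laws in both models. They are continuous, so they have the same joint law.

At time zero, this shows that the Borel map $h=\hat g^{-1}\circ g$ is defined almost everywhere on $\Omega$ and carries $p_0$ to $\hat p_0$.

Take $\mathcal C$ as in Lemma 6, with $\pi(\mathcal C)=1$. Since $g$ is injective, almost every noise-free context $u$ is consistent with exactly one $c(u)\in\mathcal C$. The query is almost surely a true trajectory of that same environment. These are properties of the joint path law, so they also hold in the learned model.

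Couple $\hat c$ with $c=c(u)$, which has law $\pi$. The initial state of the learned query is independent of $(\hat c,u)$. By Fubini's theorem, almost every pair $(c,\hat c)$ satisfies

$$\hat g\big(\hat{\mathcal F}_t(h(z);\hat c)\big)=g\big(\mathcal F_t(z;c)\big)\qquad\text{for a.e. }z\in\Omega\text{ and all }t\in[0,\tau]. \tag{11}$$

Call a pair *matched* if it satisfies (11). Since $\pi$ is not a point mass, there are matched pairs $(c_1,\hat c_1)$ and $(c_2,\hat c_2)$ with $c_1\ne c_2$.

*Step 2: analyticity.* Let $O\subset\Omega$ be any nonempty open set. Take a small ball of regular points whose closure lies in $O$. For every word and every small $t\in(0,\delta)^m$, iterating (11) gives

$$h(\Psi_tz)=\hat\Psi_t(h(z))$$

for almost every $z$ in the ball. Here we use that flows preserve null sets. By Fubini's theorem, we can fix one $z$ for which this holds for every word and almost every $t$.

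By F3, some map $t\mapsto\Psi_t(z)$ is an analytic chart for an open set $O'\subset O$. Thus $h$ agrees almost everywhere on $O'$ with an analytic map $h_0$. By continuity, $g=\hat g\circ h_0$ throughout $O'$, so $h=h_0$ there.

An injective analytic map has rank $m$ somewhere, so $\hat m\ge m$. The set $h(O')$ has positive probability under the density $\hat p_0$, so $\hat m\le m$. Shrink $O'$ to a ball on which $h$ is a diffeomorphism.

*Step 3: one affine map.* For every matched pair, (11) holds throughout $O'$ by continuity. Differentiating the resulting conjugacy at $t=0$ gives $J_hf(\cdot\,;c)=\hat f(h;\hat c)$. By Theorem 1, $h$ equals an invertible affine map $T$ on $O'$. Analytic continuation gives

$$\hat f(Tz;\hat c)=J_Tf(z;c)\qquad\text{for all }z\in\mathbb R^m\text{ and all matched }(c,\hat c). \tag{12}$$

By Lemma 5(2), at most one invertible affine map satisfies (12). So $T$ does not depend on $O$. Hence $g=\hat g\circ T$ on a dense subset of $\Omega$, and by continuity on all of $\Omega$. Integrating (12) gives the statement about flows. $\square$

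### A.6 Proof of Theorem 3 and Corollaries 1–2

**Proof of Theorem 3:** The function $\tilde f(z;\hat c)=J_T^{-1}\hat f(Tz;\hat c)$ is a network with the same depth as $\hat f$. For a matched pair, it equals $f(z;c)$. Apply Lemma 5(1) and evaluate at $z=0$. For $j=1,\dots,d$, we get

$$(Vc+b^1)_j=\pm\tilde a_{i_j}(0;\hat c)$$

for some units $i_j$ of $\tilde f$.

The first $d$ rows of $V$ form an invertible matrix. Thus $c=\psi(\hat c)$, where $\psi$ belongs to a finite list of networks indexed by the choices of units and signs. If the depth is at most $L$, only units of depth one are needed, and every map on the list is affine.

Since $\hat\pi$ has a density, one map $\psi$ on the list satisfies $\tilde f(\cdot\,;\hat c)=f(\cdot\,;\psi(\hat c))$ for a set of $\hat c$ of positive Lebesgue measure. Analyticity gives (2). Distinct environments give distinct fields, so $c=\psi(\hat c)$ for every matched pair. $\square$

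**Proof of Corollary 1:** The image of the affine map $\psi$ carries $\pi$, so $\psi$ is onto. By (2) and the injectivity of $c\mapsto f(\cdot\,;c)$, the directions that do not affect $\hat f$ are exactly $\ker J_\psi$. This proves part 1.

Every $\hat c\in\psi^{-1}(c^\ast)$ reproduces the trajectories while they remain in $\Omega$. Conversely, if $\hat c$ reproduces initial segments, then $f(z^i;\psi(\hat c))=f(z^i;c^\ast)$ at the $d+1$ initial states. Lemma 6 gives $\psi(\hat c)=c^\ast$, and (2) proves part 2. $\square$

**Proof of Corollary 2:** The relevant affine map is invertible, and both random vectors have densities. We apply the separability theorem of linear ICA (Comon, 1994; Eriksson & Koivunen, 2004). It states that an invertible matrix is a scaled permutation if it maps independent nondegenerate variables, at most one of them Gaussian, to independent variables. $\square$

### A.7 Proof of Theorem 4

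Put $\varepsilon=\eta+\Delta$. Constants below depend only on the fixed data. By enlarging $C$, we may assume that $\varepsilon$ is small. Rounding time down to a multiple of $\Delta$ shows that the error in the hypothesis is at most $C\varepsilon$ at all times in $[0,\tau]$.

Fix $z_\ast\in Q$. Applying F3 to $-f_1,-f_2$ gives a word and small positive times $t_\ast$ at which $t\mapsto\Psi_t^{-1}(z_\ast)$ is nonsingular. Put $z_1=\Psi_{t_\ast}^{-1}(z_\ast)$. Differentiating $\Psi_t(\Psi_t^{-1}z_\ast)=z_\ast$ shows that $t\mapsto\Psi_t(z_1)$ is a chart for a neighborhood $N$ of $z_\ast$. We may keep all trajectories involved inside $O$.

Let $p$ collect the learned parameters and a point $w\in\mathbb R^m$. Define $H_p$ on $N$ by $H_p(\Psi_tz_1)=\hat\Psi_t(w)$. This map is jointly analytic in $p$ and its argument. For the given networks and $w=h(z_1)$, the Lipschitz bounds on the flows give

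$$\sup_N|h-H_p|\le C\varepsilon. \tag{13}$$

Choose a closed ball $N'$ centered at $z_\ast$, and $\delta\in(0,\tau]$, so that trajectories from $N'$ stay in $N$ until time $\delta$. Let $T_p$ be the first-order Taylor polynomial of $H_p$ at $z_\ast$. Define continuous subanalytic functions

$$\begin{aligned}
\mathcal E(p)&=\max_{e,\ z\in N',\ 0\le t\le\delta}\big|H_p(\mathcal F^e_tz)-\hat{\mathcal F}^e_tH_p(z)\big|,\\
\mathcal A(p)&=\max_{e,\ z\in N'}\big(|H_p-T_p|+|\hat f_e\circ T_p-J_{T_p}f_e|\big),\\
\mathcal G(p)&=\max_{N'}|\det J_{H_p}|.
\end{aligned}$$

For the given $p$, (13) yields $\mathcal E(p)\le C\varepsilon$. Since $h$ is bi-Lipschitz, (13) and homotopy invariance of degree show that $H_p(N')$ contains a ball of fixed radius. Hence $\mathcal G(p)\ge\gamma$ for a fixed $\gamma>0$.

Consider the compact set $\{|p|_\infty\le M,\ \mathcal G(p)\ge\gamma\}$. If $\mathcal E(p)=0$ there, then $H_p$ satisfies (1) and is a local diffeomorphism somewhere in $N'$. Theorem 1 and analyticity give $\mathcal A(p)=0$. By F5, $\mathcal A\le C\mathcal E^\alpha$ on this set, and we may take $\alpha\le1$. With (13), this proves the bound on $N'$.

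Finally, cover $Q$ by the interiors of finitely many such balls, and take the smallest exponent. The affine maps of overlapping balls differ by $O(\varepsilon^\alpha)$ on a fixed open set, and hence in their coefficients. Since $Q$ is connected, any one of them works throughout $Q$. $\square$

### A.8 Proof of Proposition 1

(1) Near a non-equilibrium point, the flow-box theorem gives a diffeomorphism $h$ that makes $f(\cdot\,;c)$ constant. On a small enough ball it extends to a global diffeomorphism, by cutting off its difference from its linearization. Choose $\Omega$ and $\tau$ so that trajectories stay in this ball. Take $\hat f$ to be the constant field, $\hat g=g\circ h^{-1}$ and $\hat p_0=h_\ast p_0$. The models are equivalent. The map $h$ is not affine on $\Omega$, because $f(\cdot\,;c)$ is not constant there.

(2) Take $h(z)=(z_1,z_2+z_1^2,z_3,\dots,z_m)$, and define $\hat g$ and $\hat p_0$ in the same way. The field $(J_hf)\circ h^{-1}$ is computed from the true network with two products. One forms $z_1^2$, and the other multiplies $z_1$ by the first component of $f$.

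(3) The component-wise map $\psi(\hat c)=\hat c+\sigma(\hat c)$ is a non-affine diffeomorphism of $\mathbb R^d$, since $\inf\sigma'>-1$. Take $\hat f(z;\hat c)=f(z;\psi(\hat c))$ and $\hat\pi=(\psi^{-1})_\ast\pi$, and keep $g$ and $p_0$. This model is equivalent to the true one and has depth $L+1$. $\square$
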